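# Sample-Independent Lifting Traps Gradient Descent in Deep Networks of Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the sub-optimal local minima of wide networks with smooth activations are fragile, and show that for scalar output they are not. At every depth, and for almost all inputs with sufficiently many samples, one open set of labels produces attracting sub-optimal local minima at all widths. This answers a question of Ding, Li and Sun in the scalar-output case. We then show that training reaches such minima. For an open set of labels, every initialization with small weights and a suitable common bias converges to one, with constants that do not depend on the width, which may be infinite.

## 1 Introduction

Wide neural networks are usually easy to train, and much of loss landscape theory tries to explain why. Once the last hidden layer has as many neurons as there are samples, the loss has no sub-optimal basin [11]. Sub-optimal local minima do remain. Ding, Li and Sun [4] construct them at every depth and width, but only for a null set of labels. For smooth activations, they obtain labels of positive measure only with one hidden layer, one input dimension and the sigmoid.

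This leaves two hopes. The first is that a random perturbation of the labels removes these minima. It is posed as an open question in [4], which names five-layer sigmoid networks as an undecided case, and again in the survey [18]. The second, put forward in [18], is that the minima of a wide network are too weak to attract the iterates.

We show that both hopes fail for scalar output. Our method comes from Zhang, Zhang and Luo [20]. They make a prescribed narrow network critical by solving a linear system for the labels, and they distinguish the lifts that stay critical for all samples from those that do not. They use this to find saddles. We enlarge the linear system so that it also prescribes the curvature across a sample-independent lift. The lift then survives perturbations of the samples and attracts nearby trajectories. Our contributions are:

- **(a)** For almost all inputs, an open set of labels has attracting sub-optimal local minima at every width (Theorem 4.1.1). The depth is arbitrary, and the activations include sigmoid, tanh, softplus, swish and GELU.
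- **(b)** For an open set of labels, all small initializations converge to such minima, uniformly in the width (Theorem 4.2.1). The limit can be almost as bad as the zero predictor, even with unlimited noiseless data (Theorem 4.2.2).
- **(c)** For one hidden layer without biases, no bounded initialization guarantees global convergence, even at infinite width. A Gaussian initialization can require exponential width (Corollary 4.2.1).

## 2 Related Works

**Critical lifting.** Fukumizu and Amari [7] showed, for one hidden layer, that duplicating a neuron can preserve a local minimum when a certain matrix is definite. It is called the splitting matrix in [12]. The resulting plateaus and their dynamics are studied in [5, 19]. Critical embeddings for deep networks are developed in [21], and their dependence on samples in [20]. Joudaki et al. [10] prove that manifolds of cloned neurons are invariant and examine their stability empirically.

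**Local minima of wide networks.** Besides [4], the closest work is that of Petzka and Sminchisescu [15]. They extend the criterion of [7] to deep networks and verify it numerically on an example. We prove that such criteria can be met at every depth for almost all inputs. For ReLU, spurious minima at arbitrary overparameterization are constructed in [22].

**Convergence of training.** Global convergence is known in the kernel regime [6]. In the mean-field regime it is known under hypotheses that include full support of the initial inner weights [3, 14]. Mei, Montanari and Nguyen [13] give a stability criterion for point masses with one hidden layer, and an example of failure with a specially chosen activation. Proposition 4.1.1 is a multi-layer counterpart of their criterion. For ReLU-type networks with one hidden layer, failure at large width is proved in [2, 9] by arguments that use piecewise linearity.

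## 3 Preliminaries

### 3.1 Fully Connected Neural Networks

Fix an input dimension $d\ge1$ and a number $L\ge 1$ of hidden layers. As in [14], the neurons of each layer are indexed by a probability space, and $\operatorname{avg}$ denotes the mean over it. A layer of finite width $m_l$ carries the uniform measure. Put $H^{(l)}_j=\sigma(Z^{(l)}_j)$, where
$$
Z^{(1)}_j=w_j\cdot x+b^{(1)}_j,\qquad Z^{(l)}_j=\operatorname{avg}_k W^{(l)}_{jk}H^{(l-1)}_k+b^{(l)}_j\quad(2\le l\le L).
$$
The output is $H(\theta,x)=\operatorname{avg}_k W^{(L+1)}_kH^{(L)}_k$. The parameter $\theta$ consists of all weights and biases, which are bounded measurable functions of their indices. We write $\|\theta\|$ for the entrywise supremum norm.

Except for the width-one networks of Definition 4.1, the last hidden layer has at least two neurons. For a general index space, this means that it splits into two parts of positive measure.

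**Assumption 3.1.** The activation $\sigma$ is analytic and non-polynomial. Either it is the sigmoid or tanh, or an identity
$$
q(z)\sigma''(z)+p(z)\sigma'(z)+\gamma(\sigma(z))\equiv0 \tag{1}
$$
with polynomials $p,q,\gamma$, $\deg p\le1$ and $\deg q\le2$, forces $p=q=\gamma=0$.

Softplus, swish and GELU satisfy the second alternative (Lemma A.1.1).

### 3.2 Loss Function and Training

For a compactly supported distribution $P$ on $\mathbb R^d\times\mathbb R$, let
$$R_P(\theta)=\tfrac12\mathbb E_P[\Delta^2],\qquad \Delta=H(\theta,x)-y.$$
We identify a sample $(x_i,y_i)_{i=1}^n$ with its empirical distribution. Define
$$G^{(L)}_k=W^{(L+1)}_k,\qquad G^{(l)}_k=\operatorname{avg}_jW^{(l+1)}_{jk}\sigma'(Z^{(l+1)}_j)G^{(l+1)}_j.$$
The normalized gradient $F_P(\theta)$ has entry $\mathbb E[\Delta H_k^{(L)}]$ at $W_k^{(L+1)}$. Its entries at $W^{(l)}_{jk}$, $w_j$ and $b^{(l)}_j$ are, respectively,
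$$
\mathbb E[\Delta G^{(l)}_j\sigma'(Z^{(l)}_j)H^{(l-1)}_k],\qquad \mathbb E[\Delta G^{(1)}_j\sigma'(Z^{(1)}_j)x],\qquad \mathbb E[\Delta G^{(l)}_j\sigma'(Z^{(l)}_j)].
$$
Gradient flow is $\dot\theta=-\eta F_P(\theta)$, and gradient descent is $\theta\mapsto\theta-\tau\eta F_P(\theta)$. Here $\eta$ multiplies each layer of weights, and each layer of biases, by its own positive rate. The loss does not increase along the flow.

**Remark 3.1.** The choice $\eta\equiv1$ gives the mean-field dynamics. Ordinary gradient flow on the unnormalized weights $W^{(l)}/m_{l-1}$ is also included. It has rate $m_{l-1}/m_l$ on $W^{(l)}$, with $m_{L+1}=1$, rate $1/m_1$ on $w$, and rate $1/m_l$ on $b^{(l)}$.

## 4 Attracting Lifted Local Minima

**Definition 4.1 (chain and lift).** A *chain* is a network with all widths equal to one. Its parameter $\vartheta\in\mathbb R^N$, where $N=d+2L$, has blocks
$$\vartheta_1=(w,b_1),\qquad \vartheta_l=(W_l,b_l)\ \ (2\le l\le L),\qquad \vartheta_{L+1}=W_{L+1}=a.$$
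For a chain we write $f,z_l,h_l,g_l$ in place of $H,Z^{(l)},H^{(l)},G^{(l)}$. We put $h_0=x$ and $v_l=(h_{l-1},1)$.

The *lift* $\mathcal L(\vartheta)$ is the set of wide parameters with $w_j=w$ and $b_j^{(l)}=b_l$ in which every row of $W^{(l)}$ has mean $W_l$, for $2\le l\le L+1$. We denote by $\iota(\vartheta)$ its point with constant layers.

**Definition 4.2 (stable chain).** A chain $\vartheta$ is *stable* for $P$ if $\nabla R_P(\vartheta)=0$, $\nabla^2R_P(\vartheta)\succ0$, and
$$
Q_l:=\mathbb E_P\big[\Delta\, g_l\,\sigma''(z_l)\,v_lv_l^{\mathsf T}\big]\succ0\qquad(1\le l\le L).
$$

**Definition 4.3 (trapped initialization).** An initialization is *trapped* if gradient flow, and gradient descent with every sufficiently small step, converge from it exponentially fast to a local minimum that is not global.

Our sample size threshold is
$$n_0=\binom{d+2}{2}+2d+7L-3.$$
For comparison, the construction in [4] needs $n\ge\binom{d+2}2$.

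### 4.1 Minima That Survive Label Perturbation

**Proposition 4.1.1 (stable chains trap every width).** Fix $\eta$ and a distribution $P_0$ supported in a compact set $K$. Suppose that the chain flow for $P_0$ from a point $\vartheta^\circ$ converges to a stable chain $\vartheta^*$. Then there are

- a weakly open neighborhood $\mathcal N$ of $P_0$ among distributions on $K$,
- stable chains $\vartheta_P$, continuous in $P\in\mathcal N$, with $\vartheta_{P_0}=\vartheta^*$, and
- a radius $\rho>0$,

such that for all $P\in\mathcal N$ and all widths, every $\theta$ with $\|\theta-\iota(\vartheta^\circ)\|\le\rho$ is trapped, with limit in $\mathcal L(\vartheta_P)$. The step size bound and the rate of convergence are independent of $P$ and of the widths.

*Proof outline.* The whole lift consists of critical points. Across it, the linearized flow decomposes into the Hessian of the chain and copies of the matrices $Q_l$, and none of these depends on the width. The full proof is in Appendix A.2.

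**Theorem 4.1.1 (an open set of labels).** Let $n\ge n_0$. For almost every $(x_i)_{i=1}^n\in\mathbb R^{nd}$ there is a non-empty open set $Y\subset\mathbb R^n$ with the following property. For all labels in $Y$, all widths and all rates $\eta$, the loss has non-global local minima, and a non-empty open set of initializations is trapped.

**Remark 4.1.** A sufficiently small perturbation of labels in $Y$ therefore does not remove the minima. At finite width, any initialization with an everywhere positive density is trapped with positive probability. This includes $m_L\ge n$, where zero loss is attainable [16] and there is no sub-optimal basin [11].

*Proof outline.* The gradient and the matrices $Q_l$ are linear in the residuals. Lemmas A.1.3 and A.1.4 show that these linear functionals are independent, so their values can be prescribed. See Appendix A.2.

### 4.2 Minima Reached from Small Initialization

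Fix $\beta$ with $\sigma(\beta)\sigma'(\beta)\ne0$. From now on, $\vartheta^\circ$ is the chain with all weights zero and all biases equal to $\beta$. We call $\theta$ *$\rho$-small* if $\|\theta-\iota(\vartheta^\circ)\|\le\rho$.

For sigmoid and softplus we may take $\beta=0$, and the condition becomes $\|\theta\|\le\rho$. For tanh, swish and GELU we may take any $\beta>0$.

**Theorem 4.2.1 (all small initializations are trapped).** Fix $\eta$ and $n\ge n_0$. For almost every $(x_i)_{i=1}^n$ there are a non-empty open set $Y\subset\mathbb R^n$ and $\rho>0$ such that, for all labels in $Y$ and all finite or infinite widths, every $\rho$-small initialization is trapped.

*Proof outline.* Lemma A.1.5 gives a chain with non-zero weights that is learned exactly from $\vartheta^\circ$. A small change of its labels makes it stable and keeps $\vartheta^\circ$ in its basin. See Appendix A.2.

The loss at the minima constructed in that proof is small. The next result shows that the failure can be almost total.

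**Theorem 4.2.2 (inconsistency).** Fix $\eta$, $\delta\in(0,1)$, and a compactly supported input distribution with a density and non-zero mean. There are an analytic target $f^\dagger$ and $\rho>0$ such that the following holds for the labels $y=f^\dagger(x)$. At all widths, every $\rho$-small initialization is trapped, and its limit satisfies
$$
\mathbb E\big(H(\theta_\infty,x)-f^\dagger(x)\big)^2\ge(1-\delta)\,\mathbb E f^\dagger(x)^2 .
$$
This is true for training on the population loss. Almost surely, it is also true for training on $n$ independent samples, for all large $n$.

**Remark 4.2.** If $\sigma(0)\sigma'(0)\neq0$, all these results also hold for networks without biases. In the proofs, take $\beta=0$ and delete the bias coordinates, together with the corresponding rows and columns of $Q_l$.

**Corollary 4.2.1 (initializations of any size).** Consider one hidden layer without biases, with $\eta\equiv1$ and $\sigma(0)\sigma'(0)\ne0$. There are a non-empty open set of samples $(x_i,y_i)_{i=1}^{n_0}$ and $\rho>0$ such that, for every $\Lambda>0$, the samples $(x_i/\Lambda,\Lambda y_i)$ have these properties.

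- **(a)** At every finite or infinite width, all initializations with $\|\theta\|\le\rho\Lambda$ are trapped.
- **(b)** At width $m$, a standard Gaussian initialization is trapped with probability at least $1-2(d+1)m\,e^{-\rho^2\Lambda^2/2}$.

**Remark 4.3.** By (a), the support hypothesis of mean-field convergence theorems cannot be replaced by a positive density on a fixed box, however large. By (b), success with probability $1/2$ from a Gaussian initialization requires width exponential in $\Lambda^2$, although the dimension and the sample size are fixed.

## 5 Illustration

Take $H(\theta,x)=\operatorname{avg}_j a_j\sigma(w_jx)$ with the sigmoid, and the inputs $(1,2,3)$. The chain $(w,a)=(\log2,1)$ has outputs $f^*=(\frac23,\frac45,\frac89)$, and its derivatives in $w$ are $(\frac29,\frac8{25},\frac8{27})$. Both vectors are orthogonal to $r=(4,0,-3)$. For $\varepsilon>0$ choose the labels $y=f^*-\varepsilon r$. Then
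$$
R(\theta)=\frac{25\varepsilon^2}{6}+\frac\varepsilon3\operatorname{avg}_j a_j\varphi(w_j)+\frac16\sum_{i=1}^3\big(H(\theta,x_i)-f^*_i\big)^2,
$$
where
$$
\varphi(w)=4\sigma(w)-3\sigma(3w)=\frac{e^w(e^w-2)^2}{1+e^{3w}}\ge0 .
$$
Hence every point of the lift with $\inf_j a_j>0$ is a local minimum, with loss $25\varepsilon^2/6$. Three neurons suffice to fit these labels, but a fit needs a negative output weight.

Here $Q_1=\frac\varepsilon3\varphi''(\log2)=\frac{16}{27}\varepsilon$. The Hessian of the chain is a positive definite Gram matrix plus $\operatorname{diag}(Q_1,0)$. So the chain is stable, and by Proposition 4.1.1 attracting minima persist when the inputs and labels are perturbed.

## 6 Conclusion and Discussion

For scalar output, neither width nor label perturbation removes sub-optimal local minima, and gradient descent does not avoid them. The obstruction is a finite list of strict inequalities on a network of width one, which sample-independent lifting carries to all widths.

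The results have three limitations. First, they do not cover vector outputs, for which the lift $\mathcal L(\vartheta)$ need not consist of critical points. Second, like [4], they need a sample size of order $d^2$. Third, the labels and the radius in Section 4.2 depend on the inputs and on $\eta$. They are uniform in the width under mean-field scaling, but not under the ordinary scaling of Remark 3.1. There is thus no conflict with convergence in the kernel regime.

## References

1. J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
2. E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. *JMLR* 26, 2025.
3. L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
4. T. Ding, D. Li, R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413.
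5. T. Ding, D. Li, R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327.
6. S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. *ICML*, 2019.
7. K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13, 2000.
8. P. Grohs, M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867.
9. D. Holzmüller, I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. *JMLR* 23, 2022.
10. A. Joudaki et al. Barriers for learning in an evolving world: mathematical understanding of loss of plasticity. *ICLR*, 2026.
11. D. Li, T. Ding, R. Sun. On the benefit of width for neural networks: disappearance of basins. arXiv:1812.11039.
12. Q. Liu, L. Wu, D. Wang. Splitting steepest descent for growing neural architectures. arXiv:1910.02366.
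13. S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS* 115, 2018.
14. P.-M. Nguyen, H. T. Pham. A rigorous framework for the mean field limit of multilayer neural networks. *Math. Stat. Learn.* 6, 2023.
15. H. Petzka, C. Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. *JMLR* 22, 2021.
16. A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.
17. E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.
18. R. Sun, D. Li, S. Liang, T. Ding, R. Srikant. The global landscape of neural networks: an overview. arXiv:2007.01429.
19. H. Wei, J. Zhang, F. Cousseau, T. Ozeki, S. Amari. Dynamics of learning near singularities in layered networks. *Neural Comput.* 20, 2008.
20. L. Zhang, Y. Zhang, T. Luo. Uncovering critical sets of deep neural networks via sample-independent critical lifting. arXiv:2505.13582.
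21. Y. Zhang, Y. Li, Z. Zhang, T. Luo, Z.-Q. J. Xu. Embedding principle: a hierarchical structure of loss landscape of deep neural networks. *J. Mach. Learn.* 1, 2022.
22. J. P. Zimmermann, A. Balakin, M. Grillo, G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728.

## A Appendix

### A.1 Preparing Lemmas

**Lemma A.1.1.** Softplus, swish and GELU satisfy Assumption 3.1.

*Proof.* In each case $\sigma(z)-\max(z,0)$ and its first two derivatives decay exponentially as $|z|\to\infty$. Letting $z\to+\infty$ in (1) gives $\gamma=-p$, and letting $z\to-\infty$ gives $\gamma(0)=0$. So $\gamma(z)=cz$, and (1) reads $q\sigma''=c(z\sigma'-\sigma)$.

For swish and GELU, $\sigma''$ has a non-zero root, while $z\sigma'-\sigma$ is $z^2$ times a positive function. Hence $c=0$. For softplus, the identity gives $q(z)=-c(|z|+1)+o(1)$ as $z\to\pm\infty$, which also forces $c=0$. In all cases $q=0$ follows. ∎

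**Lemma A.1.2 (the lift is sample-independent; cf. [20, 21]).** Suppose that $W_2,\dots,W_{L+1}\ne0$ and $\theta\in\mathcal L(\vartheta)$. Then $H(\theta,\cdot)=f(\vartheta,\cdot)$, and $F_P(\theta)=0$ for every $P$ for which $\vartheta$ is critical.

*Proof.* Upward induction gives $Z^{(l)}_j=z_l$, and hence the equality of outputs. Downward induction shows that $G_j^{(l)}$ is a constant multiple of $\prod_{k=l+1}^L\sigma'(z_k)$. It is therefore a constant multiple of
$$
g_l=\prod_{k=l+1}^{L+1}W_k\prod_{k=l+1}^{L}\sigma'(z_k). \tag{2}
$$
So each entry of $F_P(\theta)$ is a multiple of an entry of $\nabla R_P(\vartheta)$. ∎

Let $\Psi(\vartheta,x)\in\mathbb R^M$ list the entries of $\nabla_\vartheta f$, and the entries on and above the diagonal of $g_l\sigma''(z_l)v_lv_l^{\mathsf T}$ for $1\le l\le L$. Then $M=N+\binom{d+2}2+3(L-1)$, so $n_0=N+M$.

**Lemma A.1.3 (independence).** There is an open neighborhood of $\vartheta^\circ$ with the following property. Let $U$ be its subset on which $w,W_2,\dots,W_{L+1}$ are all non-zero. For every $\vartheta\in U$, the entries of $\Psi(\vartheta,\cdot)$ are linearly independent functions.

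*Proof.* Since $a\ne0$, a linear relation can be written as
$$
a\,c\,h_L+\sum_{l=1}^Lg_l\big(p_l\,\sigma'(z_l)+q_l\,\sigma''(z_l)\big)=0,
$$
where $p_l$ and $q_l$ are polynomials in $h_{l-1}$ of degree at most $1$ and $2$. Define
$$
V_l=(p_l+W_lV_{l-1})\,\sigma'(z_l)+q_l\,\sigma''(z_l),
$$
omitting the term $W_lV_{l-1}$ when $l=1$. By (2), the relation is $c\,h_L+V_L=0$.

Restrict $x$ to a line parallel to $w$, parametrized by $z_1$. As the weights are non-zero, $p_l$ and $q_l$ become polynomials in $z_l$ with the same degree bounds. It suffices to show, on each such line, that they and $c$ vanish.

*Case 1: sigmoid or tanh.* We use Ax's theorem [1]: if analytic germs $z_1,\dots,z_l$ in one variable are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(z_1,\dots,z_l,e^{z_1},\dots,e^{z_l})$ has transcendence degree at least $l+1$ over $\mathbb C$.

Suppose that $z_1,h_1,\dots,h_{l-1}$ are algebraically independent, which is true for $l=1$. Since $z_{k+1}=W_{k+1}h_k+b_{k+1}$, the theorem applies to $z_1,\dots,z_l$. Its field is algebraic over $\mathbb C(z_1,h_1,\dots,h_l)$, so these $l+1$ generators are independent. By induction, each $h_l$ is transcendental over $\mathbb C(z_1,h_1,\dots,h_{l-1})$. This field contains $p_l$, $q_l$ and $V_{l-1}$.

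Now $\sigma'(z_l)$ and $\sigma''(z_l)$ are polynomials in $h_l$ of degrees $2$ and $3$. Suppose that $V_l$ equals an affine function of $h_l$ with constant coefficients. Comparing degrees gives $q_l=0$ and $p_l+W_lV_{l-1}=0$, and the affine function is zero. For $l\ge2$, this shows that $V_{l-1}=-p_l/W_l$ is affine in $h_{l-1}$. Descending from $V_L=-c\,h_L$, all coefficients vanish.

*Case 2: identity (1) has only the trivial solution.* Suppose that independence fails along a sequence $\vartheta\to\vartheta^\circ$ with non-zero weights. We pass to subsequences freely. Let $\mathbb D$ be a closed complex disc centered at $\beta$, near which $\sigma$ is holomorphic and $\sigma'\ne0$.

Let $\mathcal G_L$ be the span of the identity function. Given $\mathcal G_l$, define on $\mathbb D$
$$
\mathcal T_l(\Gamma,p,q)=\frac{\Gamma\circ\sigma+p\sigma'+q\sigma''}{\sigma'}\qquad(\Gamma\in\mathcal G_l,\ \deg p\le1,\ \deg q\le2).
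$$
For $l\ge2$, let $\mathcal G_{l-1}$ consist of the functions $h\mapsto\Phi(W_lh+b_l)$ with $\Phi\in\operatorname{im}\mathcal T_l$. Along the sequence, their domains eventually contain any given bounded set.

We claim that each $\mathcal G_l$ has a basis converging locally uniformly to linearly independent polynomials. This is clear for $l=L$. Assume it for $l$. By the hypothesis on (1), $\mathcal T_l$ maps a basis of its domain to functions that converge uniformly on $\mathbb D$ to linearly independent limits. In particular, $\mathcal T_l$ is eventually injective.

Choose $J$ so that no non-zero combination of these limits vanishes to order greater than $J$ at $\beta$. By Cauchy's estimates and compactness, eventually
$$
\sup_{\mathbb D}|\Phi|\le C\max_{j\le J}|\Phi^{(j)}(b_l)|\qquad\text{for all }\Phi\in\operatorname{im}\mathcal T_l .
$$
Let $l\ge2$. The degree-$J$ Taylor polynomial of $h\mapsto\Phi(W_lh+b_l)$ at $0$ then has coefficient norm at least a constant times $|W_l|^J\sup_{\mathbb D}|\Phi|$. The remainder is $O(|W_l|^{J+1}\sup_{\mathbb D}|\Phi|)$ on bounded sets. Choose a basis of $\mathcal G_{l-1}$ whose Taylor polynomials are orthonormal in the coefficient norm. Its remainders are $O(|W_l|)$, so a subsequence converges as claimed.

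Now take $z_1\in\mathbb D\cap\mathbb R$, so that eventually all $z_l$ lie in $\mathbb D$. Put $\Gamma_L(h)=ch$ and
$$\Gamma_{l-1}(h)=W_l^{-1}\,\mathcal T_l(\Gamma_l,p_l,q_l)(W_lh+b_l).$$
Dividing $\Gamma_l(h_l)+V_l=0$ by $W_l\sigma'(z_l)$ gives $\Gamma_{l-1}(h_{l-1})+V_{l-1}=0$. At the first layer we obtain $\mathcal T_1(\Gamma_1,p_1,q_1)=0$. Injectivity of $\mathcal T_1,\dots,\mathcal T_L$, used in this order, shows that all coefficients vanish. This is a contradiction. ∎

Our chain will depend on the inputs, so we need independence on the sample for all $\vartheta\in U$ at once. The dimension count below follows Sontag [17]; see also [8].

**Lemma A.1.4 (generic inputs).** Let $n\ge n_0$. For almost every $(x_i)_{i=1}^n$, the vectors $\Psi(\vartheta,x_i)$ span $\mathbb R^M$ for every $\vartheta\in U$.

*Proof.* Let $B_i$ be the set of $(\vartheta,c)\in U\times S^{M-1}$ with $c\cdot\Psi(\vartheta,x_j)=0$ for all $j\le i$. Suppose that $B_i$ is covered by countably many connected analytic submanifolds of $U\times S^{M-1}$ of dimension at most $k$.

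Pick a point in each. By Lemma A.1.3 and analyticity, for almost every $x_{i+1}$ the function $c\cdot\Psi(\vartheta,x_{i+1})$ is non-zero at all these points. So it does not vanish identically on any of the submanifolds. At each of its zeros, some partial derivative in a chart, possibly of order zero, vanishes and has non-zero gradient. Hence $B_{i+1}$ has a cover of the same kind of dimension at most $k-1$, and it is empty if $k=0$.

Since $\dim B_0=n_0-1$, the set $B_{n_0}$ is empty. The exceptional inputs form a $\sigma$-compact set, so Fubini's theorem shows that they are null. ∎

**Lemma A.1.5 (a chain learned from $\vartheta^\circ$).** Fix $\eta$ and a compactly supported input distribution with $\mathbb Ex\ne0$. There is $\vartheta^*\in U$ such that, for the labels $y=f(\vartheta^*,x)$, the chain flow from $\vartheta^\circ$ converges to $\vartheta^*$.

*Proof.* We use the Lyapunov–Perron method, with $\vartheta^*$ as an additional unknown. Write $u=\vartheta-\vartheta^*=(u_\perp,u_a)$, where $u_a$ is the coordinate of the output weight. The residual is
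$$\Delta=\bar J\cdot u,\qquad \bar J=\int_0^1\nabla f(\vartheta^*+t'u,x)\,dt'.$$
So the flow is $\dot u=-B(\vartheta,\vartheta^*)u$, with the smooth matrix $B=\eta\,\mathbb E[\nabla f(\vartheta,x)\bar J^{\mathsf T}]$. At $\vartheta^\circ$, the only non-zero entry of $\nabla f$ is $\partial_af=\sigma(\beta)$. Thus $B^\circ=B(\vartheta^\circ,\vartheta^\circ)$ acts by $B^\circ u=(0,\kappa u_a)$ for some $\kappa>0$.

*Construction.* Consider continuous curves $u$ on $[0,\infty)$ with the norm $\sup_te^{\kappa t/2}|u(t)|$. Given such a curve, set
$$\vartheta^*=\vartheta^\circ-u(0),\qquad \vartheta(t)=\vartheta^*+u(t),\qquad E(t)=\big(B^\circ-B(\vartheta(t),\vartheta^*)\big)u(t).$$
On the ball of radius $2s$, the map $u\mapsto E$ has size $O(s^2)$ and Lipschitz constant $O(s)$. For small $s>0$, the contraction principle therefore solves
$$
u_a(t)=-se^{-\kappa t}+\int_0^te^{-\kappa(t-t')}E_a(t')\,dt',\qquad u_\perp(t)=-\int_t^\infty E_\perp(t')\,dt'
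$$
in that ball. The curve $\vartheta(t)$ is then the flow from $\vartheta^\circ$. It stays within $4s$ of $\vartheta^\circ$ and converges to $\vartheta^*$.

*The weights are non-zero.* We have $\dot u=-B^\circ u+O(s)|u|$, so $u$ never vanishes. The cone $|u_\perp|\ge|u_a|$ is forward invariant for small $s$, because on its boundary
$$\tfrac{d}{dt}\big(|u_\perp|^2-u_a^2\big)\ge2\kappa u_a^2-O(s)|u|^2>0.$$
Inside this cone, $|u_\perp|$ decays no faster than $e^{-O(s)t}$. That contradicts $|u|\le2se^{-\kappa t/2}$. Hence $|u_\perp|<|u_a|$ and $u_a<0$ at all times.

It follows that $\Delta=-|u_a|\,\sigma(\beta)(1+O(s))$, uniformly on the support. By (2), for $2\le l\le L+1$, the derivative $\dot W_l$ is a positive multiple of
$$
\sigma(\beta)^2\sigma'(\beta)^{L+1-l}\prod_{k=l+1}^{L+1}W_k .
$$
Downward induction shows that each $W_l$ moves strictly monotonically away from zero. Likewise, $\dot w$ is a positive multiple of
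$$\sigma(\beta)\sigma'(\beta)^L\prod_{k=2}^{L+1}W_k\;\big(\mathbb Ex+O(s)\big),$$
so $w\cdot\mathbb Ex$ is strictly monotone too. All limiting weights are non-zero, and $\vartheta^*\in U$ for small $s$. ∎

### A.2 Proof of Results

**Proof of Proposition 4.1.1.** The gradient and Hessian of the chain, and the matrices $Q_l$, are jointly continuous in $(\vartheta,P)$ for the weak topology on distributions on $K$. The implicit function theorem gives $\mathcal N$ and $\vartheta_P$, with all these matrices uniformly bounded and uniformly positive definite. Since $Q_1\ne0$, equation (2) shows that $W_2,\dots,W_{L+1}\neq0$ at $\vartheta_P$.

The map $F_P$ is built from pointwise smooth functions, products and averages. On bounded sets, it and its first two derivatives are therefore bounded in the supremum norm, independently of $P$ and of the widths. Also $F_P(\iota(\vartheta))=\iota(\nabla R_P(\vartheta))$. All constants below are independent of $P$ and of the widths.

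*Step 1: linearization.* Let $\Pi$ replace every row of $W^{(2)},\dots,W^{(L+1)}$ by its mean, leaving the other entries unchanged. This projection has norm one and commutes with $\eta$. Write
$$\theta=\iota(\vartheta_P)+\xi+\nu,\qquad \Pi\xi=\xi,\quad\Pi\nu=0.$$
Then $\mathcal L(\vartheta_P)=\{\xi=0\}$, and $F_P$ vanishes there by Lemma A.1.2. So for $\|\xi\|,\|\nu\|\le1$,
$$
\|F_P(\theta)\|\le C\|\xi\|,\qquad \Pi F_P(\theta)=A\xi+O\big((\|\xi\|+\|\nu\|)\|\xi\|\big), \tag{3}
$$
where $A=\Pi\,DF_P(\iota(\vartheta_P))$.

View $\xi$ as assigning to neuron $j$ of layer $l$ a vector $\xi_l(j)$ of the same shape as $\vartheta_l$. Split $\xi=\iota(\bar\xi)+\tilde\xi$, where $\operatorname{avg}_j\tilde\xi_l(j)=0$ and $\tilde\xi_{L+1}=0$. We claim that
$$
A\,\iota(\bar\xi)=\iota\big(\nabla^2R_P(\vartheta_P)\bar\xi\big),\qquad (A\tilde\xi)_l(j)=Q_l\,\tilde\xi_l(j),\qquad (A\tilde\xi)_{L+1}=0. \tag{4}
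$$
The first identity follows from $F_P\circ\iota=\iota\circ\nabla R_P$. For the others, let $\partial$ denote the derivative in the direction $\tilde\xi$.

Upward induction gives $\partial Z^{(l)}_j=\tilde\xi_l(j)\cdot v_l$ and $\operatorname{avg}_j\partial H^{(l)}_j=0$. Hence $\partial\Delta=0$. Downward induction gives $\partial G^{(l)}_k=0$, since the variations of $W_{jk}^{(l+1)}$ and $Z_j^{(l+1)}$ have mean zero in $j$. In $\partial F_P$, the terms containing $\partial H_k^{(l-1)}$ have mean zero in $k$, so $\Pi$ removes them. The only remaining term comes from the factor $\sigma'(Z_j^{(l)})$, and it equals $Q_l\tilde\xi_l(j)$. This proves (4).

*Step 2: local attraction.* Put $|v|_\eta^2=v\cdot\eta^{-1}v$ and
$$\|\xi\|_*=|\bar\xi|_\eta+\max_l\sup_j|\tilde\xi_l(j)|_\eta .$$
This norm is uniformly equivalent to $\|\xi\|$. The matrices $\eta\nabla^2R_P$ and $\eta Q_l$ are self-adjoint and positive for $|\cdot|_\eta$. By (4), there are $\lambda,\tau_0>0$ with
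$$\|(I-\tau\eta A)\xi\|_*\le(1-2\lambda\tau)\|\xi\|_*\qquad(0<\tau\le\tau_0).$$
By (3), there are $\delta_0,C_0>0$ such that, when $\|\xi\|_*,\|\nu\|\le\delta_0$, one descent step satisfies
$$
\|\xi^+\|_*\le(1-\lambda\tau)\|\xi\|_*,\qquad\|\nu^+-\nu\|\le C_0\tau\|\xi\|_* .
$$
Letting $\tau\to0$ gives the corresponding differential inequalities for the flow. In both cases $\|\nu\|+(1+C_0/\lambda)\|\xi\|_*$ does not increase. Let $\mathcal O_P$ be the open set on which this quantity is less than $\delta_0$. It is forward invariant, and it contains a ball of a fixed radius $\delta_1$ about $\iota(\vartheta_P)$.

Every trajectory in $\mathcal O_P$ converges exponentially to a point of $\mathcal O_P\cap\mathcal L(\vartheta_P)$, where the loss equals $R_P(\vartheta_P)$. Since the flow does not increase the loss, $R_P\ge R_P(\vartheta_P)$ on $\mathcal O_P$. So every such limit is a local minimum.

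*Step 3: entering $\mathcal O_P$.* Choose a time $T$ at which the chain flow for $P_0$ is within $\delta_1/4$ of $\vartheta^*$. Shrink $\mathcal N$ so that the chain flows for $P\in\mathcal N$ stay uniformly bounded up to time $T$ and end within $\delta_1/2$ of $\vartheta_P$. Their images under $\iota$ solve the wide flow.

Apply Gronwall's inequality and the usual error bound for Euler's method, with the uniform bounds on $F_P$. For small $\rho$ and $\tau_0$, every trajectory starting within $\rho$ of $\iota(\vartheta^\circ)$ lies in $\mathcal O_P$ at time $T$, or at step $\lceil T/\tau\rceil$.

*Step 4: the minimum is not global.* As in [20], we use a free neuron with zero output weight. Start from $\iota(\vartheta_P)$ and split the last hidden layer into parts of measure $\mu$ and $1-\mu$. Give the first part output weight $a/\mu$. Give the second part output weight $t/(1-\mu)$ and incoming parameter $\vartheta_L+\zeta$. The output is then $f+t\,\sigma((\vartheta_L+\zeta)\cdot v_L)$.

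At $t=0$ the loss equals $R_P(\vartheta_P)$, and its derivative in $t$ is
$$\varphi(\zeta)=\mathbb E\big[\Delta\,\sigma((\vartheta_L+\zeta)\cdot v_L)\big].$$
Since $\nabla^2\varphi(0)=Q_L/a\ne0$, we have $\varphi(\zeta)\neq0$ for some $\zeta$. A small $t$ of the appropriate sign lowers the loss. ∎

**Proof of Theorem 4.1.1.** Take inputs as in Lemma A.1.4 and any $\vartheta^*\in U$. The entries of $\Psi(\vartheta^*,\cdot)$ have an invertible Gram matrix under the input distribution. Hence some linear combination $r$ of them satisfies
$$
\mathbb E[r\,\nabla f]=0,\qquad \mathbb E\big[r\,g_l\sigma''(z_l)v_lv_l^{\mathsf T}\big]=I\quad(1\le l\le L).
$$
Use the labels
$$
y=f_\varepsilon(x):=f(\vartheta^*,x)-\varepsilon r(x). \tag{5}
$$
Then $\vartheta^*$ is critical, $Q_l=\varepsilon I$, and the Hessian is $\mathbb E[\nabla f\nabla f^{\mathsf T}]+O(\varepsilon)$. So $\vartheta^*$ is stable for small $\varepsilon>0$.

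By the implicit function theorem, all labels in an open set $Y$ around (5) have a stable chain. The set $Y$ involves neither the widths nor $\eta$. For labels in $Y$ and any $\eta$, apply Proposition 4.1.1 with the stable chain itself as the starting point. ∎

**Proof of Theorem 4.2.1.** Almost all inputs satisfy Lemma A.1.4 and have non-zero mean. Take $\vartheta^*\in U$ from Lemma A.1.5 and define the labels by (5).

For all small $\varepsilon\ge0$, the chain $\vartheta^*$ is critical and the loss is strongly convex on one fixed open $|\cdot|_\eta$-ball about it. This ball lies in the basin of $\vartheta^*$. For $\varepsilon=0$, the flow from $\vartheta^\circ$ enters the ball in finite time. By continuous dependence, it also does so for small $\varepsilon>0$, and then $\vartheta^*$ is stable.

Fix such an $\varepsilon$ and apply Proposition 4.1.1, with $K$ a compact neighborhood of the sample. All sufficiently close labels have empirical distributions in $\mathcal N$. ∎

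**Proof of Theorem 4.2.2.** The input distribution has a density. By Lemma A.1.3 and analyticity, the Gram matrix of $\Psi(\vartheta,\cdot)$ is therefore invertible for every $\vartheta\in U$. The previous proof gives $\vartheta^*$ and $f_\varepsilon$ such that $\vartheta^*$ is stable and attracts $\vartheta^\circ$.

Let $P_\infty$ be the law of $(x,f_\varepsilon(x)+\alpha\cos\omega)$, where $\omega$ is uniform on the circle and independent of $x$. The gradient, the Hessian and the matrices $Q_l$ depend on the labels only through $\mathbb E[y\mid x]$. So Proposition 4.1.1 applies to $P_\infty$. Take $K$ to contain all $(x,y)$ with $x$ in the support and $|y-f_\varepsilon(x)|\le\alpha$. We have
$$2R_{P_\infty}(\vartheta^*)\ge\alpha^2/2,\qquad \mathbb E_{P_\infty}y^2=\mathbb Ef_\varepsilon^2+\alpha^2/2.$$
Fix $\alpha$ so large that $2R_{P_\infty}(\vartheta^*)>(1-\delta)\mathbb E_{P_\infty}y^2$.

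Let $P_k$ be the law of $(x,f_\varepsilon(x)+\alpha\cos(kx^{(1)}))$, where $x^{(1)}$ is the first coordinate. By the Riemann–Lebesgue lemma, $(x,\,kx^{(1)}\bmod2\pi)$ converges in law to $(x,\omega)$. Hence $P_k\to P_\infty$ weakly. Fix $k$ so large that
$$P_k\in\mathcal N,\qquad 2R_{P_k}(\vartheta_{P_k})>(1-\delta)\mathbb E_{P_k}y^2.$$
Then $f^\dagger(x)=f_\varepsilon(x)+\alpha\cos(kx^{(1)})$ proves the statement for the population loss.

The empirical distributions $\hat P_n$ converge weakly to $P_k$ almost surely. They eventually lie in $\mathcal N$, and $\vartheta_{\hat P_n}\to\vartheta_{P_k}$. The strict inequality therefore persists with $\vartheta_{\hat P_n}$ in place of $\vartheta_{P_k}$. ∎

**Proof of Corollary 4.2.1.** By Remark 4.2, the proof of Theorem 4.2.1 applies without biases. Its neighborhood $\mathcal N$ contains an open set of samples $S$, and they share one radius $\rho$.

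Let $S_\Lambda$ be the rescaled sample. We have $H(\theta,x/\Lambda)=\Lambda H(\theta/\Lambda,x)$, and so
$$
R_{S_\Lambda}(\theta)=\Lambda^2R_S(\theta/\Lambda),\qquad F_{S_\Lambda}(\theta)=\Lambda F_S(\theta/\Lambda).
$$
Thus $\theta$ is trapped for $S_\Lambda$ exactly when $\theta/\Lambda$ is trapped for $S$. This proves (a). Part (b) follows from (a), the Gaussian tail bound, and a union bound over the $(d+1)m$ entries of $\theta$. ∎
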